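# The Empirical Wasserstein Distance to Measures with Prescribed Projections: A Limit Law for Infinite-Dimensional Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the squared Wasserstein distance $R_n$ from an empirical measure to the set of measures that agree with the sampling distribution on a class of ridge functions. Si, Blanchet, Ghosh and Squillante obtained a limit law for $nR_n$ for linearly independent directions, under a ratio bound on derivatives. That bound forces the class to be finite dimensional. We remove both restrictions. For a density bounded above and below on a convex body, the limit law holds when the entire distributions of any finite number of one-dimensional projections are prescribed, even if there are more projections than dimensions. The rate $1/n$ holds for every subclass, and the limit law holds for subclasses satisfying a closure condition. On $\mathbb R^d$, for independent directions with absolutely continuous projections, we give a necessary and sufficient condition for the limit law.

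## 1 Introduction

This paper concerns the cost of moving a sample until it satisfies infinitely many expectation constraints exactly. Let $P_n$ be the empirical measure of i.i.d. points $X_1,\dots,X_n$ with law $P_*$ on $\Omega\subseteq\mathbb R^d$. For a hypothesis class $\mathcal B$ of functions, the robust Wasserstein profile function is

$$R_n=\inf_{P\in\mathcal P(\Omega)}\{\mathcal W_2^2(P,P_n):\ P(f)=P_*(f)\text{ for all }f\in\mathcal B\}.$$

For $d\ge3$ and a bounded density, the feasible point $P=P_*$ costs at least a multiple of $n^{-2/d}$. Si et al. [15] proposed classes of ridge functions $f(\theta_i^\top x)$, $i\le K$, as infinite-dimensional classes that avoid this curse of dimensionality. Their central limit theorem [15, Theorem 2] states that

$$nR_n\Rightarrow L:=\sup_{f\in\mathcal{LB}}\{-2H^f-P_*(|\nabla f|^2)\}.\tag{1}$$

Here $\mathcal{LB}$ is the span of $\mathcal B$, and $H$ is the centered Gaussian process with covariance $\operatorname{cov}(f(X),g(X))$. They assume linearly independent directions and a bound on $f''$ in terms of $f'$.

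We make three contributions. First, we observe that this bound admits only finite-dimensional classes. For the motivating example, in which the laws of the projections are prescribed, [15] therefore gives only $R_n=O_p(n^{-1/2})$, on $\mathbb R^d$ and for $K\le d$.

Second, and mainly, we prove (1) for this example on every convex body and for **any finite set of directions**, when the density is bounded above and below. With dependent directions the projections cannot be corrected separately, because a displacement that changes one of them changes others. We show that all of them can nevertheless be matched exactly at cost of order $1/n$.

Third, for $\Omega=\mathbb R^d$, independent directions and absolutely continuous projections, we determine exactly when $nR_n$ has a limit law.

Finite classes are well understood. Blanchet et al. [3] found their limit law, and Lin et al. [11] give higher-order expansions. Ruan [14] proves Gaussian limits at scale $n^{-1/2}$ for centered projection costs in the convex order, which is a different regime. For orthogonal directions on a product space, $R_n$ is a sum of one-dimensional costs, by the shadow construction of Eckstein and Nutz [8]; see also Kim [9]. One-dimensional results then apply. Bobkov and Ledoux [4] characterize the rate $1/n$ in mean, and limit laws under regularity of the density appear in [6] and [7, Theorem 2.3]. We know of no earlier limit law for $nR_n$ with non-orthogonal prescribed projections, and no earlier parametric rate with dependent ones.

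The proofs borrow several ideas. Linearizing $\mathcal W_2$ by a negative Sobolev norm is standard in matching problems [2, 13]. Isolating one ridge function by differentiating along the level sets of the others is classical in tomography, where Petersen et al. [12] and Boman [5] studied stable decompositions of ridge sums. Our truncation of dual functions is adapted from [15, Appendix A.4.2].

Section 2 recalls duality and introduces the classes. Section 3 states the main theorem, and Section 4 treats non-compact spaces. Complete proofs are in Appendix A.

**Notation.** We write $\mu(f)=\int f\,d\mu$ and identify densities with measures. The symbol $|\cdot|$ denotes the Euclidean norm or the volume, and $\Rightarrow$ denotes convergence in law. A convex body is a compact convex set with non-empty interior. Suprema involving $H$ are essential suprema, so they are attained along countable subclasses.

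## 2 Duality and Hypothesis Classes

### 2.1 Strong Duality

The cost $\mathcal W_2^2(P,Q)$ is the least value of $\mathbb E|X-Y|^2$ over couplings of $P$ and $Q$. Put $f^c(x)=\sup_{z\in\Omega}\{f(z)-|z-x|^2\}$. We use [15, Theorem 1]: for a class $\mathcal B$ of bounded continuous functions and any $P_*,Q\in\mathcal P(\Omega)$,

$$\inf_P\{\mathcal W_2^2(P,Q):P(f)=P_*(f)\ \forall f\in\mathcal B\}\ \ge\ \sup_{f\in\mathcal{LB}}\{P_*(f)-Q(f^c)\},\tag{2}$$

with equality when $\Omega$ is compact.

### 2.2 Ridge Classes

Fix unit vectors $\theta_1,\dots,\theta_K$. After merging, we may assume that no two are parallel. Let

$$\mathcal S^k=\Big\{\sum_{i=1}^Kf_i(\theta_i^\top\cdot):\ f_i\in\mathcal C^k(\mathbb R)\Big\}.$$

We always take $\mathbf 1\in\mathcal B$. In the following examples $\Omega$ is a convex body.

**Example 1.** *If $\mathcal{LB}$ is $\mathcal S^1$ or $\mathcal S^2$, then $P$ is feasible exactly when each $\theta_i^\top X$ has the same law under $P$ and $P_*$. We call this the full class.*

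**Example 2.** *One may prescribe the laws of some of the projections (possibly none), together with the expectations of finitely many elements of $\mathcal S^1$.*

Assumption 2 of [15] imposes the inequality below on the span of the test functions in each direction. It therefore excludes Example 1.

**Proposition 1.** *Let $\Omega$ be a convex body and $|\theta|=1$. Let $\mathcal F$ be a linear space of $\mathcal C^2$ functions on $\theta^\top\Omega$ such that $\sup|f''|\le M(\int_\Omega f'(\theta^\top x)^2dx)^{1/2}$ for all $f\in\mathcal F$. Then $\mathcal F$ is finite dimensional.*

*Proof.* Give $\{f':f\in\mathcal F\}$ the $L^2$ norm on the right. Its unit ball consists of $M$-Lipschitz functions, which are then uniformly bounded. By the Arzelà–Ascoli theorem this ball is totally bounded. Riesz's lemma gives the claim. $\square$

## 3 Statistical Convergence

**Assumption 1.** *The set $\Omega$ is a convex body, $\mathcal B\subseteq\mathcal S^1$, and $P_*$ has a measurable density $p$ with $0<\underline b\le p\le\bar b<\infty$ on $\Omega$.*

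Let $\mathcal H$ and $\mathcal H_{\mathcal B}$ be the closures of $\mathcal S^1$ and $\mathcal{LB}$ in the Sobolev space $W^{1,2}(\Omega)$. Modulo constants, they are Hilbert spaces with inner product $\langle f,g\rangle=P_*(\nabla f^\top\nabla g)$.

**Assumption 2.** *Every $f\in\mathcal H$ that lies in the $L^1(\Omega)$ closure of $\mathcal{LB}$ belongs to $\mathcal H_{\mathcal B}$.*

Assumption 2 is trivial for the full class and for finite-dimensional classes. It also holds in Example 2. Indeed, adding a finite-dimensional space commutes with taking closures. Moreover, dilation followed by mollification preserves ridge sums in given directions, maps $L^1$ continuously into $W^{1,2}$, and approximates the identity on $W^{1,2}$.

**Theorem 1.** *Let Assumption 1 hold, with $d$, $K$ and the directions arbitrary.*

1. *We have $R_n=O_p(1/n)$.*
2. *If Assumption 2 holds, and in particular for the full class, then*

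$$nR_n\Rightarrow\sup_{f\in\mathcal{LB}}\{-2H^f-P_*(|\nabla f|^2)\}\overset{d}{=}\sum_k\lambda_kZ_k^2 .$$

*Here the $Z_k$ are independent standard Gaussians, the $\lambda_k$ are the eigenvalues of the form $\operatorname{var}(f(X))$ on $\mathcal H_{\mathcal B}$, and $\sum_k\lambda_k<\infty$.*

*Sketch of Proof.* Weak duality gives the lower bound. For the upper bound, we move the sample along a nearly optimal vector field. This reduces a weighted Kolmogorov discrepancy of every projection to $\epsilon/\sqrt n$.

The main step removes the remaining discrepancy exactly, at cost $C\epsilon^2/n$. We spread each point over a small cell. The transform $f^c$ then gains the oscillation of $f$ on that cell. For ridge sums, the oscillations on the $n$ sampled cells control every summand at all scales, although these cells may cover a vanishing part of $\Omega$. The complete proof is in Appendix A.1. $\square$

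**Remark 1.** *Assumption 2 cannot be dropped from part 2. Take $K=1$ and all $\mathcal C^2$ profiles with $f(s_1)=f(s_2)$, for distinct interior points $s_1,s_2$. A feasible projection differs from the true one by a multiple of $\delta_{s_1}-\delta_{s_2}$, and positivity forces this multiple to vanish. So $R_n$ is the same as for the full class. But $\mathcal H_{\mathcal B}$ has codimension one in $\mathcal H$, so the supremum in (1) has a strictly smaller mean than the true limit.*

**Remark 2.** *The upper bound on $p$ is the only hypothesis of Theorem 1 not implied by those of [15, Theorem 2]. It cannot be dropped for the full class; see Remark 3.*

## 4 Extension to Non-Compact Spaces

Now let $\Omega=\mathbb R^d$ and $\mathcal B=\{f(\theta_i^\top\cdot):f\in\mathcal C_b(\mathbb R),\ i\le K\}$. Define $L$ as in (1), with the supremum over ridge sums whose $f_i'$ are continuous and compactly supported.

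**Theorem 2.** *Let the directions be linearly independent. Suppose that $\theta_i^\top X$ has density $p_i$ and distribution function $F_i$, and put*

$$J_i=\int\frac{F_i(1-F_i)}{p_i}\,ds,\qquad 0/0=0 .$$

*If every $J_i$ is finite, then $nR_n\Rightarrow L$ and $n\mathbb ER_n\to\mathbb EL<\infty$. Otherwise $nR_n\to\infty$ in probability.*

The functional $J_i$ is that of Bobkov and Ledoux [4]. No joint density is needed. Projections with density proportional to $e^{-|s|^a}$ have $J_i<\infty$ exactly when $a>2$. The proof is in Appendix A.2.

**Remark 3.** *Take $\Omega=\{(s,y)\in\mathbb R\times\mathbb R^2:|y|\le s\le1\}$ and $\theta_1=(1,0,0)$. Let $p$ be proportional to $1$ and to $s^{-2}$ on alternate layers $2^{-k-1}<s\le2^{-k}$, so that $p$ is bounded below. Then $F_1\asymp s$, while $p_1\asymp s^2$ on every other layer, so $J_1=\infty$. Restricting $P$ to $\Omega$ only increases $R_n$. Hence $nR_n\to\infty$ in probability for the full class.*

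## 5 Discussion

Under Assumption 1, prescribing finitely many one-dimensional projections leads to a parametric rate and a weighted chi-square limit, whatever the linear relations between the directions. Our constants depend on $d$ and on the directions, and we obtain no speed of convergence in (1). We leave open how fast $K$ may grow with $n$, and whether Theorem 2 has an analogue for dependent directions.

# Appendix A Proofs of Main Results

Throughout, $t=n^{-1/2}$ and the $\varepsilon_k$ are independent random signs. From [10] we use symmetrization, the contraction principle, the Gaussian zero–one law, Fernique's theorem and the Hilbert space central limit theorem.

We also use the superposition principle [1, Theorem 8.2.1]. Suppose a weakly continuous curve of probability measures solves $\partial_u\mu_u+\operatorname{div}(v_u\mu_u)=0$, with $\int\mu_u(|v_u|^2)\,du<\infty$. Then the $\mu_u$ are the time marginals of a random integral curve of $v$.

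## Appendix A.1 Proof of Theorem 1

Translate so that $B(0,2\varrho)\subset\Omega$, and let $D=\operatorname{diam}\Omega$. Unless stated otherwise, constants $c,C>0$ depend only on $\Omega$, $\underline b$, $\bar b$ and the directions.

For a convex body $A$ and a given $i$, let $w_A(s)$ be the $(d-1)$-dimensional volume of the slice $A\cap\{\theta_i^\top x=s\}$. Let $\sigma_A(s)$ be the distance from $s$ to the nearer endpoint of $\theta_i^\top A$. Contracting a slice towards a point of $A$ gives

$$w_A((1-\lambda)s+\lambda s')\ge(1-\lambda)^{d-1}w_A(s),\qquad s,s'\in\theta_i^\top A,\ \lambda\in[0,1].\tag{A.1}$$

Consequently, for interior points $s$ and intervals $J\subseteq\theta_i^\top A$,

$$w_A(s')\le\Big(1+\frac{|s-s'|}{\sigma_A(s)}\Big)^{d-1}w_A(s),\qquad\int_Jw_A\ge\frac{|J|}d\sup_Jw_A.\tag{A.2}$$

In particular, $w_A\le2^{d-1}w_A(s)$ between $s$ and the nearer endpoint, so that cap has volume at most $2^{d-1}\sigma_A(s)w_A(s)$. If $B(0,\varrho)\subset A\subseteq\Omega$, then (A.1) with $s'=\pm\varrho$ also gives

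$$w_A(s'')\le Cw_A(s)\quad\text{whenever $s$ lies between $0$ and $s''$}.\tag{A.3}$$

For $A=\Omega$ we write $w_i$, $\sigma_i$ and $I_i=\theta_i^\top\Omega$. For a tuple $\xi=(\xi_i)$ of functions on the interiors of the $I_i$, put

$$\|\xi\|_w=\max_i\sup_s|\xi_i(s)|/\sqrt{w_i(s)}.$$

Let $\mathbb X_0$ be the closure in this norm of the continuous compactly supported tuples. It is separable. For a signed measure $\mu$, put $F_i^\mu(s)=\mu\{\theta_i^\top x\le s\}$. Let $\beta_n=\sqrt nF^{P_n-P_*}$, and let $\beta_i(s)=H^{\mathbf 1\{\theta_i^\top x\le s\}}$, taken with continuous paths.

The proof rests on three propositions.

**Proposition A1.** *Let $\Omega$ be any closed convex set, $P_*\in\mathcal P(\Omega)$ and $\mathcal B\subseteq\mathcal C_b(\Omega)$. Let $\mathcal F\subseteq\mathcal{LB}$ consist of functions with bounded, uniformly continuous gradients, and let $L_{\mathcal F}$ be the supremum in (1) over $\mathcal F$. Then $\liminf\mathbb P(nR_n>x)\ge\mathbb P(L_{\mathcal F}>x)$ for all $x$.*

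**Proposition A2.** *(a) Almost surely $\beta\in\mathbb X_0$, and $\beta_n\Rightarrow\beta$ for the norm $\|\cdot\|_w$.*

*(b) For each $n$, let $(Y_k,U_k)_{k\le n}$ be i.i.d. pairs whose two marginals have densities at most $C$ on $\Omega$. Suppose $|Y_k-U_k|\le\delta_n$, where $\delta_n\log n\to0$. Then $\mathbb E\|t\sum_k\varepsilon_kF^{\delta_{Y_k}-\delta_{U_k}}\|_w\to0$.*

**Proposition A3.** *Let $p_n,q_n$ be probability densities on $\Omega$ with values in $[\underline b/2,2\bar b]$ and $\|p_n-q_n\|_\infty\to0$. Let $Q_n$ be the empirical measure of $n$ i.i.d. points from $q_n$, and put*

$$R_n^\circ=\inf\{\mathcal W_2^2(P,Q_n):P\in\mathcal P(\Omega),\ F^P=F^{p_n}\}.$$

*There is a constant $C_0$ such that, for every $\epsilon>0$,*

$$\mathbb P\big(\sqrt n\|F^{Q_n-p_n}\|_w\le\epsilon,\ \sqrt{nR_n^\circ}>C_0\epsilon\big)\to0 .$$

*Proof of Theorem 1.* For part 1, take $p_n=q_n=p$ and $\epsilon$ large in Proposition A3. Then $R_n\le R_n^\circ$, and $\|\beta_n\|_w$ is tight by Proposition A2(a). We prove part 2 in four steps.

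**The limit variable.** Choose an orthonormal basis $(e_k)\subset\mathcal S^1$ of $\mathcal H$. Part 1 and Proposition A1, applied to the full class, show that $\sum_k(H^{e_k})^2<\infty$ almost surely. Thus $G=\sum_kH^{e_k}e_k$ is a Gaussian element of $\mathcal H$. By the Poincaré inequality, $H^f=\langle G,f\rangle$ almost surely for each $f\in\mathcal H$.

Hence $L=\|\Pi G\|^2$, where $\Pi$ is the orthogonal projection onto $\mathcal H_{\mathcal B}$. Fernique's theorem gives $\mathbb EL<\infty$. Diagonalizing the covariance of $\Pi G$ gives the stated series.

**Moving the sample.** For a vector field $V$, put

$$\mathcal E(V)=\Big(\int_\Omega|V|^2/p\Big)^{1/2},\qquad(\Phi V)_i(s)=\int_{\{\theta_i^\top x=s\}}\theta_i^\top V .$$

Fix a smooth $V$ with compact support in the interior of $\Omega$. Fix also $\gamma$ in

$$\Gamma=\Big\{\gamma\in L^\infty(\Omega):\int f\gamma=0\text{ for all }f\in\mathcal{LB}\Big\}.$$

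Set $p_n=p+t\gamma$ and $q_n=p-t\operatorname{div}V$. Every $P$ with $F^P=F^{p_n}$ is feasible for $R_n$.

Apply the superposition principle to $p-u\operatorname{div}V$, $0\le u\le t$, with velocity $V/(p-u\operatorname{div}V)$. This gives i.i.d. pairs $(X_k,Y_k)$ with $Y_k\sim q_n$, $|X_k-Y_k|\le C_Vt$ and $\mathbb E|X_k-Y_k|^2\le t^2(\mathcal E(V)^2+o(1))$. The empirical measure $Q_n$ of the $Y_k$ therefore satisfies $\sqrt n\,\mathcal W_2(P_n,Q_n)\le\mathcal E(V)+o_p(1)$.

By symmetrization and Proposition A2(b),

$$\sqrt nF^{Q_n-p_n}=\beta_n-\Phi V-F^\gamma+o_p(1)$$

in $\|\cdot\|_w$. Proposition A3 and the triangle inequality now give

$$\mathbb P\big(\|\beta_n-\Phi V-F^\gamma\|_w<\epsilon,\ \sqrt{nR_n}>\mathcal E(V)+3C_0\epsilon\big)\to0.\tag{A.4}$$

**Choosing the field.** Let $G_\gamma\in\mathcal H$ represent $f\mapsto\int f\gamma$. By the Hahn–Banach theorem, $f\in\mathcal H$ is orthogonal to all $G_\gamma$, $\gamma\in\Gamma$, exactly when it lies in the $L^1$ closure of $\mathcal{LB}$. By Assumption 2, the $G_\gamma$ are therefore dense in $\mathcal H_{\mathcal B}^\perp$. Hence $\inf_\gamma\|G-G_\gamma\|=\sqrt L$.

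Let $V^*=-p\nabla(G-G_\gamma)$, extended by zero, so that $\mathcal E(V^*)=\|G-G_\gamma\|$. Put $\xi=\beta-F^\gamma$. This lies in $\mathbb X_0$, because $|F_i^\gamma|\le C\|\gamma\|_\infty\sigma_iw_i$. Almost surely, for every $\gamma$ and every $f=\varphi(\theta_i^\top\cdot)$ with $\varphi$ a polynomial,

$$\int\varphi'\,(\Phi V^*)_i=-H^f+\int f\gamma=\int\varphi'\xi_i .$$

Thus $\Phi V^*=\xi$ almost everywhere.

As $\lambda\uparrow1$, the fields $V^*(\cdot/\lambda)$ converge to $V^*$ in $L^2$ and have compact support in the interior of $\Omega$. Their fluxes are $\lambda^{d-1}\xi(\cdot/\lambda)$. By (A.1) with $s'=0$, these dilations are contractions for $\|\cdot\|_w$. They converge to the identity on continuous compactly supported tuples, and hence on $\mathbb X_0$. Mollifying then yields smooth fields $V$, compactly supported in the interior, with $\mathcal E(V)\to\mathcal E(V^*)$ and $\|\Phi V-\xi\|_w\to0$.

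**Conclusion.** Fix $x,\epsilon>0$. Almost surely on $\{\sqrt L<x\}$, the point $\beta$ lies in an open ball of radius $\epsilon$ around some $\Phi V+F^\gamma$ with $\mathcal E(V)<x$. By separability, finitely many deterministic balls of this kind carry all but $\epsilon$ of that probability. The portmanteau theorem and (A.4) give

$$\liminf\mathbb P(\sqrt{nR_n}\le x+3C_0\epsilon)\ge\mathbb P(\sqrt L<x)-\epsilon .$$

Together with Proposition A1, this proves $nR_n\Rightarrow L$. $\square$

### Appendix A.1.1 Proofs of Propositions A1 and A2

*Proof of Proposition A1.* In the supremum defining $(2tf)^c(x)$, only points within distance $2t\|\nabla f\|_\infty$ of $x$ matter. Hence $(2tf)^c\le2tf+t^2(|\nabla f|^2+o(1))$ uniformly. By (2),

$$nR_n\ge-2\sqrt n(P_n-P_*)(f)-P_n(|\nabla f|^2)-o(1).$$

Take the maximum over finitely many $f$, and apply the central limit theorem and the law of large numbers. Then exhaust a countable subclass attaining $L_{\mathcal F}$. $\square$

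*Proof of Proposition A2.* Let $a$ be the left endpoint of $I_i$, let $\delta\le|I_i|/2$, and let the $U_k$ be i.i.d. with density at most $C$. By (A.2), $w_i\asymp w_i(a+\delta)$ on $(a+\delta/2,a+\delta]$, and $\mathbb P(\theta_i^\top U_k\le a+\delta)\le C\delta w_i(a+\delta)$.

Given the $U_k$, the process $S(s)=\sum_k\varepsilon_k\mathbf 1\{\theta_i^\top U_k\le s\}$ is a random walk. By Doob's inequality, the supremum of $t|S|/\sqrt{w_i}$ over $(a+\delta/2,a+\delta]$ has mean at most $C\sqrt\delta$. Summing over dyadic intervals gives the same bound on $(a,a+\delta]$. The right endpoint is treated with $\mathbf 1\{\theta_i^\top U_k>s\}$.

So the region $\{\sigma_i\le\delta\}$ contributes at most $C\sqrt\delta$ in mean to the norm in (b). The same holds for $\beta_n$ by symmetrization, and for $\beta$ by Fatou's lemma. On $\{\sigma_i\ge\delta\}$ the weight is bounded below, and Donsker's theorem gives (a).

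For (b), condition on the pairs. As $s$ varies there are at most $2n+1$ distinct Rademacher sums. Each has at most $m_n=\max_s\#\{k:|\theta_i^\top U_k-s|\le\delta_n\}$ non-zero terms. The usual bound for the Kolmogorov statistic gives $\mathbb Em_n\le Cn(\delta_n+t)$. The expected unweighted supremum is thus at most $C\sqrt{(\delta_n+t)\log n}\to0$. Let $n\to\infty$ and then $\delta\to0$. $\square$

### Appendix A.1.2 Two Geometric Lemmas

Let $\mathrm{Pol}$ denote the univariate polynomials of degree less than $K$. The first lemma changes one projection and leaves the others fixed.

**Lemma A1.** *Let $A$ be a convex body whose diameter is at most $\kappa$ times its inradius, and fix $i$. Let $\zeta$ be measurable with $|\zeta|\le w_A$ and $\int\zeta\varphi=0$ for all $\varphi\in\mathrm{Pol}$. Let $Z(s)=\int_{-\infty}^s\zeta$, and let $Z^*(s)$ be the supremum of $|Z|$ between $s$ and the nearer endpoint. There is a Lipschitz field $V$ on $\mathbb R^d$, vanishing off $A$, such that*

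$$|\operatorname{div}V|\le C_\kappa,\qquad|V(x)|\le C_\kappa\frac{Z^*}{w_A}(\theta_i^\top x),\qquad\int f\operatorname{div}V=\int f_i\zeta$$

*for every $f=\sum_jf_j(\theta_j^\top\cdot)\in\mathcal S^0$. Consequently,*

$$\inf_{\varphi\in\mathrm{Pol}}\int|f_i-\varphi|\,w_A\le C_\kappa\inf_{m\in\mathbb R}\int_A|f-m|.\tag{A.5}$$

*Proof.* Write $w=w_A$ and $\sigma=\sigma_A$. Constants may depend on $\kappa$. We first construct a smooth function $\psi$ on the open slab over $\theta_i^\top A$. It will vanish off $A$, have integral one on each slice, and satisfy $|\nabla^k\psi|\le C\sigma^{-k}/w$ for $k\le K$.

Let $B(z,\varrho_A)$ be a largest ball in $A$. For an interior point $s_0$, put $\lambda=\sigma(s_0)/(4\operatorname{diam}A)$. Mollify the indicator of $(1-\lambda)A+\lambda z$ at radius $\lambda\varrho_A\le\sigma(s_0)/8$. The result is supported in $A$, and its $k$th derivatives are at most $C\sigma(s_0)^{-k}$. For $|s-s_0|\le\sigma(s_0)/4$, its slice integral is an average of values $(1-\lambda)^{d-1}w(s')$ with $|s'-s_0|\le3\sigma(s_0)/4$. By (A.2) this is comparable to $w(s)$.

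Glue these functions with a Whitney partition of unity in $s$. We obtain $\chi$, supported in $A$, with $|\nabla^k\chi|\le C\sigma^{-k}$ and with slice integral $W\asymp w$. Differentiating under the integral gives $|W^{(k)}|\le C\sigma^{-k}w$. Then $\psi=\chi/W$ has the required properties.

Let $\Psi$ be the $K$-fold primitive of $\zeta$ that vanishes to the left of $\theta_i^\top A$. By the moment conditions it also vanishes to the right. Integrating from the nearer endpoint gives

$$|\Psi^{(k)}|\le\sigma^{K-1-k}Z^*\quad(k<K),\qquad Z^*\le C\sigma w .$$

Thus $\Theta(x)=\Psi(\theta_i^\top x)\psi(x)$ satisfies $|\nabla^k\Theta|\le C\sigma^{K-k}$ for $k\le K$, and $|\nabla^{K-1}\Theta|\le CZ^*/w$. Its extension by zero lies in $W^{K,\infty}(\mathbb R^d)$.

Choose vectors $y_1,\dots,y_K$ with $y_j^\top\theta_i=1$ for all $j$, and $y_j^\top\theta_j=0$ for $j\ne i$. Put $V=y_1\,\partial_{y_2}\cdots\partial_{y_K}\Theta$, so that $\operatorname{div}V=\partial_{y_1}\cdots\partial_{y_K}\Theta$. For smooth profiles, $\partial_{y_1}\cdots\partial_{y_K}f=f_i^{(K)}(\theta_i^\top\cdot)$. Hence

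$$\int f\operatorname{div}V=(-1)^K\int f_i^{(K)}\Psi=\int f_i\zeta .$$

Uniform approximation extends this to continuous profiles. Finally, (A.5) follows by $L^1$–$L^\infty$ duality. $\square$

The second lemma removes the extreme caps of $\Omega$ without creating thin slices.

**Lemma A2.** *For all small $\tau>0$ there is a convex body $\tilde\Omega$ with $B(0,\varrho)\subset\tilde\Omega\subset\Omega$ and $|\Omega\setminus\tilde\Omega|\le4K\tau$ such that, for each $i$,*

$$w_{\tilde\Omega}\ge cw_i,\qquad\sigma_iw_i\ge c\tau\qquad\text{in the interior of }\tilde I_i=\theta_i^\top\tilde\Omega .$$

*Proof.* List the vectors $\pm\theta_i$ as $\vartheta_1,\dots,\vartheta_{2K}$. For $b_l\in\vartheta_l^\top\Omega$, put

$$\Omega(b)=\{x\in\Omega:\vartheta_l^\top x\le b_l\ \forall l\},\qquad v_l=|\Omega\cap\{\vartheta_l^\top x>b_l\}|.$$

Minimize $|\Omega\setminus\Omega(b)|-\frac1{4K}\sum_lv_l$ over the compact set where every $v_l\ge\tau$. Let $\tilde\Omega$ be the resulting body.

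The objective is at least $\frac12|\Omega\setminus\Omega(b)|$, and it is at most $2K\tau$ when every $v_l=\tau$. This gives the volume bound. For small $\tau$ it follows that every $b_l>\varrho$, so $\tilde\Omega$ contains the ball. Both caps of $\Omega$ at a point of $\tilde I_i$ have volume at least $\tau$, so $\sigma_iw_i\ge c\tau$ there.

Let $s\ge0$ be interior to $\tilde I_i$, and let $\vartheta_l=\theta_i$. Lowering $b_l$ to $s$ is admissible. By (A.3), minimality and (A.2),

$$C(b_l-s)w_{\tilde\Omega}(s)\ge\int_s^{b_l}w_{\tilde\Omega}\ge\frac1{4K}\int_s^{b_l}w_i\ge\frac{(b_l-s)w_i(s)}{4Kd}.$$

The case $s<0$ is symmetric. $\square$

### Appendix A.1.3 Proof of Proposition A3

Put $\ell=\epsilon/\sqrt n$ and $\tau=1/(n\log n)$. The constants $c,C$ do not depend on $\epsilon$. We take $n$ large, and the threshold for $n$ and the $o(1)$ terms may depend on $\epsilon$. After rescaling $\epsilon$, it suffices to show that, with probability tending to one,

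$$\|F^{Q_n-p_n}\|_w\le c\ell\quad\text{implies}\quad R_n^\circ\le C\ell^2 .$$

**Step 1: Trimming.** Take $\tilde\Omega$ from Lemma A2. Let $\tilde p,\tilde q$ be the normalized restrictions of $p_n,q_n$ to it. Redraw from $\tilde q$ any sample point outside $\tilde\Omega$. With probability $1-O(n\tau)$ nothing changes, so we may assume that the sample $Y_1,\dots,Y_n$ is i.i.d. from $\tilde q$.

If $P$ has the projections of $\tilde p$, then $p_n(\tilde\Omega)P+p_n\mathbf 1_{\Omega\setminus\tilde\Omega}$ has those of $p_n$. Convexity of $\mathcal W_2^2$ and strong duality on $\tilde\Omega$ give

$$R_n^\circ\le C\tau+\sup_{f\in\mathcal S^0}\mathcal V(f),\qquad\mathcal V(f)=\tilde p(f)-Q_n(f^c).\tag{A.6}$$

From now on, functions and transforms are taken on $\tilde\Omega$, and profiles on $\tilde I_i$. There $w_i\ge c\tau$, so

$$|F_i^{\tilde p-p_n}|\le C\tau\le o(\ell)\sqrt{w_i}.\tag{A.7}$$

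**Step 2: Scales and cells.** For $s\in I_i$, let $h_i(s)$ be the solution $h$ of

$$h\int_{s-h}^{s+h}w_i=\ell^2 .$$

Comparing nested intervals shows that $h_i$ is 1-Lipschitz. The integral lies between $c\min(h,1)^d$ and $Ch$, so $c\ell\le h_i\le C\ell^{2/(d+1)}$. By (A.2),

$$h_i^2w_i/d\le\ell^2\le2h_i^2(1+h_i/\sigma_i)^{d-1}w_i .\tag{A.8}$$

In particular,

$$c\min\{\sigma_i,\ell/\sqrt{w_i}\}\le h_i\le C\ell/\sqrt{w_i}.\tag{A.9}$$

On $\tilde I_i$, put $y=nh_iw_i$. Then $h_i/\sigma_i\le Cy\log n$ by Lemma A2, and (A.8) gives

$$2y(1+Cy\log n)^{d-1}\ge n\ell^2/h_i\ge c\,\epsilon^{2d/(d+1)}n^{1/(d+1)}.$$

Therefore

$$nh_iw_i\ge n^c\quad\text{on }\tilde I_i.\tag{A.10}$$

Let $h(x)=\frac1{10}\max_ih_i(\theta_i^\top x)$. Choose a maximal family of points $z_\alpha\in\tilde\Omega$ for which the balls $B(z_\alpha,h_\alpha/5)$ are disjoint, where $h_\alpha=h(z_\alpha)$. Using closed balls, define

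$$A_\alpha=\tilde\Omega\cap B(z_\alpha,h_\alpha),\qquad A_\alpha^0=\tilde\Omega\cap B(z_\alpha,h_\alpha/2).$$

Since $h$ is $\frac1{10}$-Lipschitz, the $A_\alpha^0$ cover $\tilde\Omega$, and $0.9h_\alpha\le h\le1.1h_\alpha$ on $A_\alpha$. By volume comparison, the $A_\alpha$ have bounded overlap. Contracting $B(0,\varrho)$ towards $z_\alpha$ shows that $A_\alpha$ has inradius at least $ch_\alpha$.

Write $\tilde q=\sum_\alpha\pi_\alpha\nu_\alpha$, where $\nu_\alpha$ is the probability density proportional to $\tilde q\,\mathbf 1_{A_\alpha}/\sum_{\alpha'}\mathbf 1_{A_{\alpha'}}$. Then $\pi_\alpha\asymp|A_\alpha|$, and $\nu_\alpha\asymp1/|A_\alpha|$ on $A_\alpha$. Define the seminorms

$$O_\alpha(f)=\iint|f(x)-f(y)|\,\nu_\alpha(dx)\nu_\alpha(dy),\qquad O(f)=\sum_\alpha\pi_\alpha O_\alpha(f),$$

$$N(f)=\inf_u\int_{\tilde\Omega}\big(|f-u|+h|\nabla u|\big),\qquad N_i(v)=\inf_u\int_{\tilde I_i}\big(|v-u|w_i+\ell|u'|\sqrt{w_i}\big),$$

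with both infima over Lipschitz functions $u$.

Take a partition of unity $(\chi_\alpha)$ with $\chi_\alpha$ supported in $A_\alpha$ and $|\nabla\chi_\alpha|\le C/h_\alpha$. The function $u=\sum_\alpha\nu_\alpha(f)\chi_\alpha$ satisfies $u-f=\sum_\alpha(\nu_\alpha(f)-f)\chi_\alpha$ and $\nabla u=\sum_\alpha(\nu_\alpha(f)-f)\nabla\chi_\alpha$. Hence

$$N(f)\le C\,O(f).\tag{A.11}$$

**Step 3: A stable decomposition.** We claim that every $f\in\mathcal S^0$ with $\tilde p(f)=0$ has a representation $f=\sum_if_i(\theta_i^\top\cdot)$ such that

$$N_i(f_i)\le CN(f),\qquad\min f-n^3\|f\|_1\le f_i\le\max f+n^3\|f\|_1.\tag{A.12}$$

Start from any representation. By the Hahn–Banach theorem, $\min_{\varphi\in\mathrm{Pol}}N_i(f_i-\varphi)=\int f_i\zeta$ for some $\zeta$ that annihilates $\mathrm{Pol}$ and satisfies $|\int v\zeta|\le N_i(v)$ for all $v$. Thus $|\zeta|\le w_i$, and its primitive satisfies $|Z|\le\ell\sqrt{w_i}$.

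Since $w_i\asymp w_{\tilde\Omega}$, Lemma A1 applies on $\tilde\Omega$ to a constant multiple of $\zeta$. It gives $V$ with $|\operatorname{div}V|\le C$ and, by (A.9),

$$|V|\le C\min\{\sigma_i,\ell/\sqrt{w_i}\}\le Ch .$$

For Lipschitz $u$ we have $\int f_i\zeta=\int(f-u)\operatorname{div}V-\int V^\top\nabla u$. So there are $\varphi_i\in\mathrm{Pol}$ with $N_i(f_i-\varphi_i)\le CN(f)$.

By (A.3), $\int|u-u(0)|w_i\le C\int|u'|w_i\le C\int|u'|\sqrt{w_i}$. After adjusting the constant term of $\varphi_i$, we therefore have $\int|f_i-\varphi_i|w_i\le CN(f)/\ell$. Also $\|f\|_1\le CN(f)/\ell$, by the $L^1$ Poincaré inequality on convex bodies and $h\ge c\ell$.

The polynomial $\sum_i\varphi_i(\theta_i^\top\cdot)$ thus has $L^1(B(0,\varrho))$ norm at most $CN(f)/\ell$. It lies in the range of a fixed linear map on the finite-dimensional space $\mathrm{Pol}^K$. It therefore equals $\sum_i\varphi_i^*(\theta_i^\top\cdot)$, where the coefficients of the $\varphi_i^*$ are at most $CN(f)/\ell$. Replacing $f_i$ by $f_i-\varphi_i+\varphi_i^*$ gives

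$$N_i(f_i)+\ell\int|f_i|w_i\le CN(f)\le C\|f\|_1 .$$

Finally, average $f$ over the slice $\tilde\Omega\cap\{\theta_i^\top x=s\}$, whose volume is at least $c\tau$. Since the directions are not parallel, each term $j\ne i$ contributes at most

$$C\tau^{-1}\int_{\tilde I_j}|f_j|\le C\tau^{-2}\ell^{-1}\|f\|_1$$

in absolute value. As $\tau^{-2}\ell^{-1}=o(n^3)$, this proves (A.12).

**Step 4: Three likely events.** Generate the sample by drawing i.i.d. labels $\alpha_k\sim\pi$, and then drawing $Y_k$ and an auxiliary point $U_k$ independently from $\nu_{\alpha_k}$. Put

$$\hat\nu=\frac1n\sum_k\nu_{\alpha_k},\qquad\hat O=\frac1n\sum_kO_{\alpha_k},\qquad\hat w_i=\frac1n\sum_k\frac{w_{A^0_{\alpha_k}}}{|A_{\alpha_k}|},$$

where the slices are taken in direction $\theta_i$. Let $\hat\nu_i$ and $\tilde p_i$ be the projected densities of $\hat\nu$ and $\tilde p$. For Lipschitz profiles $g_i$ with ridge sum $g$, put $[g]=\ell\sum_i\int|g_i'|\sqrt{w_i}$. With probability tending to one, the following hold.

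- **(E1)** $n^{-1}\sum_k(\operatorname{diam}A_{\alpha_k})^2\le C\ell^2$.
- **(E2)** $|\hat O(g)-O(g)|+|(Q_n-\hat\nu)(g)|\le o(1)[g]$, uniformly in $g$.
- **(E3)** For each $i$, $|\hat\nu_i-\tilde p_i|\le o(1)w_i$ and $\hat w_i\ge cw_i$ on $\tilde I_i$, outside a set of length at most $n^{-20}$.

For (E1), the $k$th summand is at most $C\ell^2\sum_i1/w_i(\theta_i^\top Y_k)$ by (A.9). Since $\int_\Omega dx/w_i(\theta_i^\top x)=|I_i|$ and $\tilde q\le C$, the weak law for uniformly integrable arrays applies.

For (E2), note that $\hat O(g)$ is a conditional expectation of $n^{-1}\sum_k|g(Y_k)-g(U_k)|$, whose mean is $O(g)$. Likewise $(Q_n-\hat\nu)(g)$ is a conditional expectation of the centered average $n^{-1}\sum_k(g(Y_k)-g(U_k))$. By Jensen's inequality, symmetrization and contraction, the expected supremum of the left side of (E2) over $[g]\le1$ is at most

$$C\,\mathbb E\sup_{[g]\le1}\Big|\frac1n\sum_k\varepsilon_k(g(Y_k)-g(U_k))\Big|\le\frac C\epsilon\,\mathbb E\Big\|t\sum_k\varepsilon_kF^{\delta_{Y_k}-\delta_{U_k}}\Big\|_w .$$

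This tends to zero by Proposition A2(b), since $|Y_k-U_k|\le C\ell^{2/(d+1)}$.

For (E3), fix $s$. A cell that meets the slice at $s$ has $h_i(s)\le11h_\alpha$. Hence $\hat\nu_i(s)$ and $\hat w_i(s)$ are averages of i.i.d. variables in $[0,C/h_i(s)]$. The first has mean $\tilde p_i(s)+o(1)w_i(s)$. The second has mean comparable to $w_i(s)$, by the covering property and Lemma A2. By Bernstein's inequality and (A.10), a deviation of $w_i(s)/\log n$ has probability at most $2\exp(-cn^c/\log^2n)$. Fubini's theorem and Markov's inequality give (E3).

We work on these events from now on.

**Step 5: The sampled oscillations control the discrepancy.** Let $f\in\mathcal S^0$ satisfy $\tilde p(f)=0$ and $\|f\|_\infty\le n^4$, and represent it as in (A.12). We split each profile into a smooth part and a remainder.

Put $\delta=\varrho/(100D)$. Choose $k\in\mathcal C_c^\infty(\delta,2\delta)$ with integral one and with vanishing moments of orders $1,\dots,K-1$. Choose a Lipschitz $\chi:\mathbb R\to[0,1]$ equal to $1$ for $s\le-\varrho/2$ and to $0$ for $s\ge\varrho/2$. Define

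$$Tv(s)=\int\big[\chi(s)v(s+zh_i(s))+(1-\chi(s))v(s-zh_i(s))\big]k(z)\,dz,$$

$$g_i=Tf_i,\qquad r_i=f_i-g_i,\qquad\|r\|=\sum_i\int|r_i|w_i .$$

The operator $T$ fixes $\mathrm{Pol}$. Let $W(s)\subset\tilde I_i$ be the closed convex hull of the points used in $Tv(s)$. The kernel of $T$ and its derivative in $s$ are supported in $W(s)$. They are bounded by $C/h_i(s)$ and $C/h_i(s)^2$, respectively.

Every $s'\in W(s)$ satisfies

$$s'=(1-\lambda)s\pm\lambda\varrho\ \text{ with }0\le\lambda\le4\delta h_i(s)/\varrho,\qquad\sigma_i(s')\ge\delta h_i(s),\qquad h_i(s')\asymp h_i(s).\tag{A.13}$$

By Fubini's theorem, for $v\ge0$,

$$\int\frac1{h_i(s)}\int_{W(s)}v(s')\,ds'\,ds\le C\int v .\tag{A.14}$$

*The smooth part.* Since $T$ fixes constants, every Lipschitz $u$ satisfies

$$|g_i'(s)|\le\frac C{h_i(s)^2}\int_{W(s)}|f_i-u|+\frac C{h_i(s)}\int_{W(s)}|u'|.$$

For $s'\in W(s)$, relations (A.1), (A.8) and (A.13) give $w_i(s)\le Cw_i(s')$ and $\ell\le Ch_i(s)\sqrt{w_i(s')}$. Multiply the last display by $\ell\sqrt{w_i(s)}$, integrate, and use (A.14) and (A.12). This gives

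$$[g]\le C\sum_iN_i(f_i)\le CN(f).\tag{A.15}$$

*The remainder.* Fix a cell. By (A.5) there is $\varphi\in\mathrm{Pol}$ with $\int|f_i-\varphi|w_{A_\alpha}\le C|A_\alpha|O_\alpha(f)$. Since $T\varphi=\varphi$,

$$|r_i(s)|\le|f_i-\varphi|(s)+\frac C{h_i(s)}\int_{W(s)}|f_i-\varphi| .$$

Suppose that $A_\alpha^0$ meets the slice at $s$, and let $s'\in W(s)$. The map $x\mapsto(1-\lambda)x\pm\lambda\varrho\theta_i$ from (A.13) sends $\tilde\Omega$ into itself. It moves points by at most $\lambda D\le0.44h_\alpha$, so it sends $A_\alpha^0$ into $A_\alpha$. Hence $w_{A_\alpha^0}(s)\le Cw_{A_\alpha}(s')$. By (A.14),

$$\int|r_i|\,w_{A_\alpha^0}\le C|A_\alpha|O_\alpha(f).$$

Averaging over the sampled cells gives $\int|r_i|\hat w_i\le C\hat O(f)$.

We have $|r_i|\le Cn^7$ by (A.12), and $w_i,\tilde p_i,\hat\nu_i\le C/\ell\le n$. So the exceptional sets in (E3) contribute at most $n^{-10}$ to any of the integrals of $|r_i|$ used below. In particular,

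$$\|r\|\le C\hat O(f)+n^{-10}.\tag{A.16}$$

*Combining the two parts.* By (A.15), (A.11) and (E2),

$$[g]\le C(N(g)+\|r\|)\le C(\hat O(g)+\|r\|)+o(1)[g].$$

By (E3),

$$\hat O(g)\le\hat O(f)+2\sum_i\int|r_i|\hat\nu_i\le\hat O(f)+C\|r\|+n^{-10}.$$

With (A.16), these give a constant $C_1$, independent of $\epsilon$, such that

$$[g]+\|r\|\le C_1(\hat O(f)+n^{-10}).$$

On the other hand, integration by parts, (A.7), (E2) and (E3) give

$$\begin{aligned}(\tilde p-\hat\nu)(f)&=(\tilde p-Q_n)(g)+(Q_n-\hat\nu)(g)+\sum_i\int r_i(\tilde p_i-\hat\nu_i)\\&\le\big(\ell^{-1}\|F^{Q_n-p_n}\|_w+o(1)\big)[g]+o(1)\|r\|+n^{-10}.\end{aligned}$$

Assume now that $\|F^{Q_n-p_n}\|_w\le\ell/(4C_1)$. Then, simultaneously for all the functions $f$ considered in this step,

$$(\tilde p-\hat\nu)(f)\le\tfrac12\hat O(f)+2n^{-10}.\tag{A.17}$$

**Step 6: Bounding the dual.** In (A.6) it suffices to consider $f$ with $\tilde p(f)=0$ and $\mathcal V(f)\ge0$. Since $f^c\ge\max f-D^2$, such an $f$ has $0\le\max f\le D^2$. Hence $\|f\|_1\le C$ and $f^c\ge-D^2$. By (A.12), $f_i\le M:=Cn^3$, and we may assume $M\ge D^2$.

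Replace each $f_i$ by $\max(f_i,-KM)$. This can only increase $f$, and wherever $f$ changes, its new value is at most $-M$. So $f^c$ is unchanged and $\mathcal V(f)$ does not decrease. After recentering, $\|f\|_\infty\le n^4$, so (A.17) applies.

Let $m_\alpha=\max_{A_\alpha}f$. On $A_\alpha$ we have $|f(x)-f(y)|\le2m_\alpha-f(x)-f(y)$, so $m_\alpha\ge\nu_\alpha(f)+\frac12O_\alpha(f)$. Also $f^c(Y_k)\ge m_{\alpha_k}-(\operatorname{diam}A_{\alpha_k})^2$. By (E1) and (A.17),

$$\mathcal V(f)\le(\tilde p-\hat\nu)(f)-\tfrac12\hat O(f)+C\ell^2\le C\ell^2+2n^{-10}.$$

Since $\tau=o(\ell^2)$, (A.6) gives $R_n^\circ\le C\ell^2$. $\square$

## Appendix A.2 Proof of Theorem 2

Define $F^\mu$, $\beta_n$ and $\beta$ as before, now on $\mathbb R$. For the functions defining $L$ we have $H^f=-\sum_i\int\beta_if_i'$. Proposition A1 supplies the lower bound in both cases. Constants in this section may depend on the field $v$ below.

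**Some $J_i$ is infinite.** Using only direction $i$,

$$L\ge\sup_{g\in\mathcal C_c(\mathbb R)}\int(2\beta_ig-p_ig^2)=\int\beta_i^2/p_i .$$

The equality follows by approximating bounded, compactly supported measurable functions $g$. By the zero–one law and Fernique's theorem, the right side is either almost surely infinite or integrable. Its mean is $J_i=\infty$. Hence $L=\infty$ almost surely, and $nR_n\to\infty$ in probability.

**Every $J_i$ is finite.** Then $1/p_i$ is locally integrable on the open interval $\{0<F_i<1\}$. In $\mathbb L=\bigoplus_iL^2(p_i)$, the vector $\xi_n=(\beta_{n,i}/p_i)_i$ is a normalized centered i.i.d. sum with $\mathbb E\|\xi_n\|^2=\sum_iJ_i$. Thus $\xi_n\Rightarrow\xi=(\beta_i/p_i)_i$.

Define $\mathsf M:L^2(P_*;\mathbb R^d)\to\mathbb L$ by $(\mathsf Mv)_i=\mathbb E[\theta_i^\top v(X)\mid\theta_i^\top X]$. Its adjoint is $\mathsf M^*g=\sum_ig_i(\theta_i^\top\cdot)\theta_i$. We have $\|\mathsf M^*g\|^2\ge\lambda_*\|g\|^2$, where $\lambda_*>0$ is the least eigenvalue of the Gram matrix of the directions. Hence $\mathsf M$ is onto, and

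$$L=\sup_{g\in\mathbb L}\{2\langle\xi,g\rangle-\|\mathsf M^*g\|^2\}=\min\{\|v\|^2:\mathsf Mv=\xi\}.\tag{A.18}$$

For any probability measure $Q$ with projections $Q_i$, the squared distance from $Q$ to the feasible set is at most

$$\lambda_*^{-1}\sum_i\mathcal W_2^2(Q_i,p_i)\le4\lambda_*^{-1}\sum_i\int(F_i^Q-F_i)^2/p_i .\tag{A.19}$$

For the first bound we argue as in [8, 15]. Glue optimal one-dimensional couplings to $Y\sim Q$, obtaining $S_i\sim p_i$. Then add to $Y$ the shortest vector $\Delta$ with $\theta_i^\top\Delta=S_i-\theta_i^\top Y$ for all $i$. The second bound is Peyre's inequality [13]. It follows from the superposition principle applied to $u^2p_i+(1-u^2)Q_i$, $0\le u\le1$, whose flux is $2u(F_i^Q-F_i)$.

Consider fields $v$ with finitely many values that vanish unless, for every $i$, $\theta_i^\top x$ lies in a fixed compact subset of $\{0<F_i<1\}$ and $p_i(\theta_i^\top x)$ is below a fixed bound. As the compact sets and bounds vary, these fields are dense in $L^2(P_*;\mathbb R^d)$. Fix one, and let $Q_n$ be the empirical measure of $Y_k=X_k+tv(X_k)$. Put

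$$D_i(s)=\mathbf 1\{\theta_i^\top X_1\le s\}-\mathbf 1\{\theta_i^\top Y_1\le s\}.$$

For large $n$, this vanishes outside a fixed compact subset of $\{0<F_i<1\}$, and $\mathbb E|D_i(s)|\le Ct$. By Lebesgue differentiation, $t^{-1}\mathbb ED_i\to p_i(\mathsf Mv)_i$ almost everywhere, and the convergence is bounded.

The variable $\sqrt nF_i^{P_n-Q_n}(s)$ has mean $t^{-1}\mathbb ED_i(s)$ and variance at most $Ct$. Local integrability of $1/p_i$ therefore gives

$$\big(\sqrt n(F_i^{Q_n}-F_i)/p_i\big)_i=\xi_n-\mathsf Mv+o_p(1)\quad\text{in }\mathbb L .$$

By (A.19), the triangle inequality and the law of large numbers,

$$\sqrt{nR_n}\le\|v\|+2\lambda_*^{-1/2}\|\xi_n-\mathsf Mv\|+o_p(1).$$

Take the minimum over the first $m$ members of a dense sequence of such fields. Let $n\to\infty$ and then $m\to\infty$. By (A.18), the limiting bound is at most $\sqrt L$. With Proposition A1, this gives $nR_n\Rightarrow L$.

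Finally, (A.19) gives $nR_n\le4\lambda_*^{-1}\|\xi_n\|^2$. The variables $\|\xi_n\|^2$ converge in law and have the same mean as their limit, so they are uniformly integrable. Hence $n\mathbb ER_n\to\mathbb EL<\infty$. $\square$
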